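# FINITE FORMS OF DE FINETTI'S THEOREM WHEN A SUM OF BOUNDED INTEGER VECTORS IS SUFFICIENT

Claude

*Autonomous unpublished manuscript*

SUMMARY. Consider $n$ exchangeable variables with values in $\{0,\ldots,N\}^d$, $N\ge2$, and a prescribed conditional law given their sum. The first $k$ are to be approximated by an infinite process with the same conditional laws. These laws are assumed only to be consistent, and to allow the sum $2t$ at stage $2n$ whenever they allow $t$ at stage $n$. Examples show that the error in variation distance can be as large as $1-\exp\{-(cN\sqrt d)^dk/n\}$, and it is proved that the error never exceeds $(CN\sqrt d)^dk/n$. Here $c$ and $C$ are absolute constants. For fixed $d$, the worst error therefore has exact order $\min(1,N^dk/n)$.

## 1. Introduction

Arrange $t$ ones and $n-t$ zeros in random order. The first $k$ symbols are then within $2k/n$, in variation distance, of $k$ tosses of a $t/n$-coin. This is the finite form of de Finetti's theorem. Now let the variables take the values $0,\ldots,N$, and specify their law given the sum. Diaconis and Freedman (1984, Theorem 3.1) determined the infinite processes which obey such a specification. They are mixtures of independent, identically distributed (i.i.d.) sequences, drawn from exponential families on abutting intervals. That paper leaves the vector case unsettled, and its Remark 2.5 notes the absence of a general theory for finite sequences.

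Several finite theorems are available. Diaconis and Freedman (1980) approximate an exchangeable sequence on an alphabet $A$ to within $|A|k/n$; see Gavalakis, Johnson and Kontoyiannis (2024) for later work. Their approximating mixture ranges over all i.i.d. laws, and need not obey the specification. Diaconis and Freedman (1987) obtain the rate $k/n$, within the specification, for particular families such as the geometric and the Poisson. Diaconis and Freedman (1988) obtain it asymptotically for a fixed exponential family satisfying smoothness and moment conditions. Other conditional limit theorems for a fixed family are given by Csiszár (1984), Dembo and Zeitouni (1996), and Takayama, Kuriki and Takemura (2018).

The purpose here is to find how good a finite theorem can be for all specifications on a bounded range, in any dimension. Local limit theorems are not available uniformly in this setting, because the laws may be arbitrarily close to periodic or degenerate. The rate $k/n$ survives nevertheless. Its coefficient is governed by the integer relations among the letters, and can exceed any power of the size of the alphabet.

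The terminology follows Diaconis and Freedman (1984, Section 3). Let $A=\{0,\ldots,N\}^d$ and $S_n=X_1+\cdots+X_n$. For each $n$, let $D_n\subset\mathbb Z^d$. For $t\in D_n$, let $q_{n,t}$ be an exchangeable probability on the tuples in $A^n$ with sum $t$. The system $q$ is *consistent* if, under each $q_{n+1,t}$, the sum $S_n$ lies in $D_n$, and $(X_1,\ldots,X_n)$ has law $q_{n,s}$ given $S_n=s$. Iteration and exchangeability give the following property.

> (1.1) Under $q_{n,t}$, given the coordinates outside a set of $m$ positions, those inside have law $q_{m,s}$, where $s\in D_m$ is their sum.

A sequence $X_1,\ldots,X_n$ is *$q$-able* if its law is a mixture of the $q_{n,t}$. A process is $q$-able if all its initial segments are. A probability $p$ on $A$ is $q$-able if the i.i.d. process with marginal $p$ is. The $q$-able processes are the mixtures of $q$-able i.i.d. processes (Lemma 4.1).

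Consistency permits $D_m$ to be empty for large $m$, in which case there is no process to approximate by. To exclude such dead ends, assume
$$t\in D_n\quad\text{implies}\quad 2t\in D_{2n}.\tag{1.2}$$
This holds if $q_{n,t}$ is specified for every $t\in\{0,\ldots,nN\}^d$. It also holds if $D_n$ is the set of sums possible under some family of i.i.d. laws.

Write $\|P-P'\|=\sup_E|P(E)-P'(E)|$, and $P_k$ for the $P$-law of the first $k$ coordinates. Put
$$\Delta(d,N,k,n)=\sup_q\ \sup_P\ \inf_{P'}\ \|P_k-P'_k\|.$$
Here $q$ runs over the consistent systems on $A$ satisfying (1.2), $P$ over the $q$-able laws of length $n$, and $P'$ over the $q$-able processes.

**Theorem 1.1:** *There is an absolute constant $C$ such that, for $d\ge1$, $N\ge2$ and $1\le k\le n$,*
$$1-\exp\Big\{-\Big(\frac{N\sqrt d}{24}\Big)^d\,\frac kn\Big\}\ \le\ \Delta(d,N,k,n)\ \le\ (CN\sqrt d)^d\,\frac kn .$$

For integer-valued variables, the worst error is thus of order $\min(1,Nk/n)$. For ternary vectors the alphabet has $3^d$ letters, but the length needed to approximate even one coordinate is $d^{d/2}e^{O(d)}$.

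The main case is that of a single exponential family. Let $\mu$ be a nonzero finite measure on $A$. The system *generated by* $\mu$ is obtained by conditioning the product measure $\mu^n$ on $S_n=t$, with $D_n$ the set of sums of positive measure. It is consistent and satisfies (1.2). A probability is *exponential through* $\mu$ if it is proportional to $e^{\lambda\cdot a}\mu(a)$ for some $\lambda\in\mathbb R^d$. Such probabilities are $q$-able.

**Theorem 1.2:** *Let $d,N\ge1$, let $q$ be generated by any nonzero finite measure $\mu$ on $A$, and let $t\in D_n$. There is a probability $p$, exponential through $\mu$, such that for all $k\le n$,*
$$\|(q_{n,t})_k-p^k\|\le (CN\sqrt d)^d\,k/n .$$
*The constant $C$ is absolute.*

The law $p$ is found by a fixed point argument, and need not have mean $t/n$. For the customary choice, recall that the mean maps the closure of the exponential family homeomorphically onto the convex hull of the support of $\mu$ (Barndorff-Nielsen, 1978, Section 9.3). Write $p_\tau$ for the member of the closure with mean $\tau$.

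**Corollary 1.1:** *Under the conditions of Theorem 1.2, with an absolute constant $C$,*
$$\|(q_{n,t})_k-p_{t/n}^k\|\le (CN\sqrt d)^{2d}\,k/n .$$

Section 2 gives the examples which prove the lower bound. The upper bounds are proved in Section 3, with some auxiliary facts deferred to Section 4.

## 2. Examples and remarks

The first example shows the obstruction in one dimension. A letter which is rare under every $q$-able process can be forced to appear many times by a congruence.

*Example 2.1:* Let $N\ge 2$, and let $q$ be generated by the measure with $\mu(0)=\mu(N)=1$ and $\mu(1)=\varepsilon$. Suppose $p$ is $q$-able and $p(1)>0$. The $N$-tuples $(1,\ldots,1)$ and $(N,0,\ldots,0)$ have the same sum, so
$$p(1)^N=\varepsilon^Np(N)p(0)^{N-1}.$$
Hence $p(1)\le\varepsilon$. On the other hand, if $n\ge N-1$ and $S_n=N-1$, then exactly $N-1$ of the variables equal 1. A 1 appears among the first $k$ with probability at least $1-e^{-(N-1)k/n}$. For a $q$-able process, this probability is at most $k\varepsilon$.

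*Example 2.2: The lower bound in Theorem 1.1.* Put $K=\lfloor N/2\rfloor\ge N/3$. After a translation, it is enough to work in $\{-K,\ldots,K\}^d$. Lemma 4.2 provides vectors $b_1,\ldots,b_s$ in this cube, with $s\ge2$, whose linear relations are exactly the multiples of one relation
$$w_1b_1+\cdots+w_sb_s=0.$$
The $w_i$ are positive integers with greatest common divisor 1, and
$$\kappa=w_1+\cdots+w_s\ge (K\sqrt d/4)^d.$$
In particular, the $b_i$ are distinct and nonzero. Let $q$ be generated by the measure with $\mu(b_i)=1$ and $\mu(0)=\varepsilon$.

Suppose $p$ is $q$-able and $p(0)>0$. Compare the $\kappa$-tuple of zeros with a $\kappa$-tuple containing $w_i$ copies of each $b_i$. Both have sum 0, so
$$p(0)^\kappa=\varepsilon^\kappa\prod_i p(b_i)^{w_i}\le\varepsilon^\kappa.$$
Under any $q$-able process, the letter 0 therefore appears among the first $k$ coordinates with probability at most $k\varepsilon$.

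Now let $h=\min(\kappa-1,n)$ and $t=(n-h)b_1\in D_n$. Take an $n$-tuple from the support of $\mu$ with sum $t$, and let $x_i$ count the occurrences of $b_i$. For some integer $j$,
$$x_1=n-h+jw_1,\qquad x_i=jw_i\quad(i\ge2).$$
Since $x_2\ge0$, necessarily $j\ge0$. The number of zeros is $h-j\kappa\ge0$, so $j=0$. Thus $q_{n,t}$ places exactly $h$ zeros at random. It misses the first $k$ positions with probability at most $(1-h/n)^k\le e^{-(\kappa-1)k/n}$. Consequently,
$$\Delta(d,N,k,n)\ge1-e^{-(\kappa-1)k/n}-k\varepsilon .$$
Let $\varepsilon\to0$, and note that $\kappa-1\ge\kappa/2\ge(N\sqrt d/24)^d$. □

*Example 2.3:* Can a bounded range be replaced by light tails? It cannot, even for one fixed family. Let $\mu$ live on the integers $a_j=j!$, $j\ge2$, with
$$\mu(a_j)=\exp(-a_j^2)\quad(j\text{ even}),\qquad \mu(a_j)=\mu(a_{j+1})/j\quad(j\text{ odd}).$$
Its Laplace transform is finite everywhere. Let $q$ be the system it generates.

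For odd $j$, write $a_j=\theta a_{j-1}+(1-\theta)a_{j+1}$, where $\theta\in(0,1)$ is rational. If $p$ is $q$-able and $p(a_j)>0$, a comparison of two tuples with equal sums gives
$$\frac{p(a_j)}{\mu(a_j)}=\Big(\frac{p(a_{j-1})}{\mu(a_{j-1})}\Big)^{\theta}\Big(\frac{p(a_{j+1})}{\mu(a_{j+1})}\Big)^{1-\theta}\le\frac1{\mu(a_{j+1})}.$$
So $p(a_j)\le1/j$. But for $j\ge n$, the law $q_{n,na_j}$ sits on the constant tuple, because $na_j<a_{j+1}$. For every $n$, the supremum over $t$ of the error is therefore 1, already for $k=1$.

*Remark 2.1:* In Examples 2.1 and 2.2, the choice of $\varepsilon$ depends on $n$. The lower bound concerns the worst specification at each length, and does not conflict with smaller asymptotic constants for a fixed family.

*Remark 2.2:* Two questions are left open. One is the best absolute constant inside the $d$-th power in Theorem 1.1. The other is whether the exponent $2d$ in Corollary 1.1 can be reduced to $d$.

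## 3. Bounded vectors with sums as sufficient statistics

This section shows that Example 2.2 is the worst possible, up to the absolute constant. There are three main steps. The expected letter counts change slowly with the sum (Lemma 3.1). The counts stay near their expectations (Lemma 3.2). Finally, the expectations lie near the exponential family (Lemma 3.4).

For $a\in A$, put $\bar a=(1,a)\in\mathbb Z^{d+1}$. For $x\in\mathbb R^A$, put $\sigma(x)=\sum_a x_a\bar a$ and $|x|_1=\sum_a|x_a|$. If $x$ is the vector of letter counts of a tuple, $\sigma(x)$ records its length and its sum. On $\mathbb R^{d+1}$ use the norm
$$\|u\|_*=\max(|u_0|,|u_1|/N,\ldots,|u_d|/N),$$
so that $\|\sigma(x)\|_*\le|x|_1$.

A *relation* is a vector $y\in\mathbb Z^A$ with $\sigma(y)=0$. Write $y\sqsubseteq w$ if each $y_a$ lies between $0$ and $w_a$, inclusive. Call $w\in\mathbb Z^A$ *reduced* if there is no nonzero relation $y\sqsubseteq w$. Set
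$$G=(2700N\sqrt d)^d\ge|A|.$$

**Proposition 3.1:** *If $w$ is reduced, then $|w|_1\le G\max(1,\|\sigma(w)\|_*)$.*

This is an estimate of the kind used for integer programs by Eisenbrand and Weismantel (2020). The proof is in Section 4.

Fix $\mu$, with support $B\subset A$. For $v\in\mathbb Z^{d+1}$, let
$$Z(v)=\sum_{x}\ \prod_{a\in B}\frac{\mu(a)^{x_a}}{x_a!},$$
summed over the nonnegative integer vectors $x$ supported in $B$ with $\sigma(x)=v$. When $Z(v)>0$, let $Q_v$ be the probability on these $x$ proportional to the summand, and let $Y_v$ be its mean vector. For $v=(n,t)$, the law $Q_v$ is that of the letter counts under $q_{n,t}$.

The first two lemmas start from the same observation. Let $x$ and $x'$ be independent, with laws $Q_v$ and $Q_{v'}$. Given $x+x'=z$, the measure $\mu$ cancels, and the law of $x$ is proportional to
$$\prod_a\binom{z_a}{x_a}\quad\text{on}\quad\mathcal C=\{x\in\mathbb Z^A:\ 0\le x\le z,\ \sigma(x)=v\}.\tag{3.1}$$

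**Lemma 3.1:** *If $Z(v)>0$ and $Z(v')>0$, then $|Y_v-Y_{v'}|_1\le G\max(1,\|v-v'\|_*)$.*

*Proof:* Put $u=v-v'$. For a finite set $I$ whose elements carry labels $a_i\in A$, let
$$\Sigma(I)=\Big\{\epsilon\in\{-1,1\}^I:\ \sum_{i\in I}\epsilon_i\bar a_i=u\Big\}.$$
If this set is nonempty, let $\beta(I)\in\mathbb R^I$ be the average of its elements.

Condition on $z$, and take $I$ to have $z_a$ elements labelled $a$. By (3.1), $x-x'$ is distributed as $\sum_i\epsilon_ie_{a_i}$, where $\epsilon$ is uniform on $\Sigma(I)$ and $e_a$ is the $a$-th unit vector. It is therefore enough to prove
$$|\beta(I)|_1\le G\max(1,\|u\|_*)\quad\text{whenever }\Sigma(I)\ne\emptyset.\tag{3.2}$$
The proof is by induction on $|I|$.

Suppose first that $\Sigma(I)$ is a single point $\epsilon$. No nonempty $J\subset I$ has $\sum_{J}\epsilon_i\bar a_i=0$, since reversing the signs on $J$ would give a second point. In particular, equal labels carry equal signs. So $w=\sum_i\epsilon_ie_{a_i}$ is reduced, $\sigma(w)=u$, and $|w|_1=|I|=|\beta(I)|_1$. Proposition 3.1 gives (3.2).

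Otherwise, draw $\epsilon$ and $\epsilon'$ independently and uniformly from $\Sigma(I)$, and let $J$ be the set where they agree. A pair with a given $J$ amounts to a point of $\Sigma(J)$, together with signs on $I\setminus J$ whose signed sum is zero. So, given $J$, the restriction of $\epsilon$ to $J$ is uniform on $\Sigma(J)$. Extending $\beta(J)$ by zero,
$$\beta(I)=E\{(\epsilon+\epsilon')/2\}=E\{\beta(J)\}.$$
Since $P(J=I)<1$, the vector $\beta(I)$ is a convex combination of vectors $\beta(J)$ with $J\ne I$. This completes the induction. □

*Note:* Conditioning two copies on their agreement set is the "folding" of van den Berg and Gandolfi (2013), and Gandolfi (2018) iterates it. For sums in a finite group, a bound like (3.2) follows by another method from Lee, Pyne and Vadhan (2022).

**Lemma 3.2:** *If $x$ has law $Q_v$, then*
$$E\sum_a\big(\sqrt{x_a}-\sqrt{Y_v(a)}\big)^2\le600\,dG.$$

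*Proof:* Let $x'$ be an independent copy of $x$. Put $z=x+x'$, $w=2x-z$ and $\psi=\sum_a w_a^2/z_a$. Letters with $z_a=0$ are omitted throughout. Since $\sqrt{Y_v(a)}\ge E\sqrt{x_a}$, the quantity to be bounded is at most
$$2\sum_a\operatorname{var}\sqrt{x_a}=E\sum_a\big(\sqrt{x_a}-\sqrt{x'_a}\big)^2\le E\psi .$$
Fix $z$, so $\sigma(z)=2v$ and (3.1) applies. With $L=(2d+3)G\le5dG$, it is enough to show $E(\psi\mid z)\le120L$.

Divide each binomial coefficient in (3.1) by its central value, and call the resulting product $\rho(x)$. Then
$$e^{-3\psi}\le\rho\le e^{|A|/4}e^{-\psi/4}.\tag{3.3}$$
To check this, consider one letter, drop its subscript, and assume $w\ge0$. Passing from $w-2\ge0$ to $w$ multiplies the coefficient by $(z-w+2)/(z+w)$. This ratio is at most $e^{-(w-1)/z}$, and is at least $e^{-4(w-1)/z}$ when $w\le z/2$. Multiply these bounds, using $4(w-1)=w^2-(w-2)^2$. For $w>z/2$, the lower bound follows from $2^{-z}\ge e^{-3w^2/z}$.

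The next step is to find a point of $\mathcal C$ near $z/2$. The polytope
$$\{\xi:\ \sigma(\xi)=v,\ \lfloor z/2\rfloor\le\xi\le\lceil z/2\rceil\}$$
contains $z/2$. A vertex $\xi$ has at most $d+1$ non-integer coordinates. Put $\eta=\lfloor\xi\rfloor$, so $\|v-\sigma(\eta)\|_*\le d+1$. Choose $x^0\in\mathcal C$ to minimize $|x^0-\eta|_1$. Then $x^0-\eta$ is reduced, for otherwise subtracting a relation would give a closer point of $\mathcal C$. By Proposition 3.1, the vector $w^0=2x^0-z$ satisfies
$$\psi(x^0)\le|w^0|_1\le2(d+1)G+|A|\le L.$$

Call the letter $a$ *small* if $z_a<2|w_a^0|$. The $z_a$ of the small letters total at most $2L$. Divide $\mathcal C$ into cells, by specifying $w_a$ for each small letter and $\lfloor2w_a/\sqrt{z_a}\rfloor$ for each other letter. Let $M$ be the largest number of points in a cell.

Fix $x^1$ in a cell with $M$ points, and let $x$ run through that cell. The $M$ points $x^0+x-x^1$ all lie in $\mathcal C$. Indeed, $w^0_a$ is unchanged for small letters. For the others, $|w_a^0|\le z_a/2$, and the change is at most $\sqrt{z_a}/2\le z_a/2$. Each of these points has $\psi\le2L+|A|/2\le3L$. By (3.3),
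$$\sum_{\mathcal C}\rho\ge Me^{-9L}.$$
In the other direction, sum cell by cell, using $2\sum_{j\ge0}e^{-j^2/32}<e^3$:
$$\sum_{\mathcal C}\rho\,e^{\psi/8}\le e^{|A|/4}\sum_{\mathcal C}e^{-\psi/8}\le e^{|A|/4}\,M\,e^{3|A|}\prod_{a\text{ small}}(z_a+1)\le Me^{6L}.$$
So $E(e^{\psi/8}\mid z)\le e^{15L}$, and Jensen's inequality finishes the proof. □

A point $c\in\mathbb R^d$ is a *centerpoint* of a probability $\nu$ if every closed half-space containing $c$ has mass at least $1/(d+1)$. Centerpoints exist (Rado, 1946). They form a compact convex subset of the convex hull of the support. The next lemma produces a bounded set inside which a walk with steps from $\nu$ always has a fair chance to remain.

**Lemma 3.3:** *Let $\nu$ be a probability on $\{-N,\ldots,N\}^d$ having $0$ as a centerpoint, and put $r=4(d+1)^3$. There is a set $W\subset\{-rN,\ldots,rN\}^d$, containing $0$, such that*
$$\nu\{s:\ y+s\in W\}\ge1/(2r)\quad\text{for every }y\in W.$$

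*Proof:* Draw $s_1,\ldots,s_r$ independently from $\nu$, and put $D=d+1$. If their convex hull misses $0$, let $c$ be its point nearest to $0$. Then $c$ is also the nearest point in the hull of some $D$ of the $s_i$, and all the others satisfy $c\cdot s_i>0$. So the hull misses $0$ with probability at most
$$\binom rD(1-1/D)^{r-D}\le r^De^{1-4D^2}<1/2 .$$

Start with the set of $r$-tuples from the support of $\nu$ whose hull contains $0$. A *line* is the set of tuples obtained by varying one entry and fixing the rest. If the current set meets some line in a nonempty set of conditional probability less than $1/(2r)$, delete that intersection. Repeat as long as possible. Each line is used at most once, and the lines in each of the $r$ directions partition the space. So the mass deleted is at most $1/2$, and a nonempty set $\mathcal H$ remains.

Let $W$ consist of the integer points $\sum_i c_is_i$ with $(s_1,\ldots,s_r)\in\mathcal H$ and $0\le c_i\le1$. Take such a point $y$. By subtracting a suitable multiple of a convex combination representing $0$, it can be arranged that some $c_i=0$, with the other coefficients still in $[0,1]$. The vectors $s$ which may replace $s_i$ without leaving $\mathcal H$ have $\nu$-mass at least $1/(2r)$. For each of them, $y+s\in W$. □

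**Lemma 3.4:** *Let $v=(n,t)$, with $n\ge1$ and $Z(v)>0$. There is a probability $p$, exponential through $\mu$, such that*
$$|Y_v-np|_1\le144(d+1)^6G.$$

The idea is to choose $p$ so that exchanges of a letter in surplus for a letter in deficit point in all directions. If $|Y_v-np|_1$ were large, nearly all such exchanges would increase $Z$. Then $Z$ could have no maximum on the finite set of Lemma 3.3.

*Proof:* Let $\Pi$ be the convex hull of $B$. If $Y_v=np_\tau$ for some $\tau\in\Pi$, take $p$ close to $p_\tau$. Otherwise, for each $\tau\in\Pi$, write
$$Y_v-np_\tau=\delta_\tau(\alpha_\tau-\beta_\tau),$$
where $\delta_\tau>0$, and $\alpha_\tau,\beta_\tau$ are probabilities on $B$ with disjoint supports. Let $\nu_\tau$ be the law of $b-a$, where $a$ and $b$ are independent with laws $\alpha_\tau$ and $\beta_\tau$. It depends continuously on $\tau$.

The first claim is that $0$ is a centerpoint of some $\nu_\tau$. Let $\Gamma(\tau)$ be the set of centerpoints of $\nu_\tau$. The graph of $\Gamma$ is closed, because a closed half-space can be enlarged slightly without acquiring new points of $\{-N,\ldots,N\}^d$. Let $F(c)$ be the face of $\Pi$ on which $\tau\mapsto c\cdot\tau$ is least. The map
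$$(\tau,c)\mapsto F(c)\times\Gamma(\tau)$$
on $\Pi\times[-N,N]^d$ has nonempty convex values and a closed graph. Kakutani's theorem gives $\tau\in F(c)$ with $c\in\Gamma(\tau)$.

Since $p_\tau$ has mean $\tau$, it is carried by $F(c)$, and so is $\beta_\tau$. Hence $c\cdot s\le0$ on the support of $\nu_\tau$. If $c\ne0$, the half-space $\{s:c\cdot s\ge c\cdot c\}$ would contain $c$ and have mass zero. So $c=0$, proving the claim. Fix this $\tau$, and drop it from $\alpha,\beta,\delta,\nu$.

Choose $p$ exponential through $\mu$ so that $m=np$ satisfies $|m-np_\tau|_1\le1$. Replacing $\mu$ by $m$ changes none of the $Q_u$, so compute $Z$ with the weights $m_a$. If $Z(u)>0$ and $a,b\in B$, then
$$Z(u-\bar a)=\frac{Y_u(a)}{m_a}Z(u),\qquad Z(u+\bar b)\ge\frac{m_b}{Y_u(b)+1}Z(u).\tag{3.4}$$
The equality comes from removing one copy of $a$. For the inequality, adding one copy of $b$ gives $Z(u+\bar b)\ge m_bZ(u)E\{1/(x_b+1)\}$, where $x$ has law $Q_u$. Now apply Jensen's inequality.

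Take $W$ and $r$ from Lemma 3.3. Choose $y\in W$ to maximize $Z(n,t+y)$, and put $u=(n,t+y)$. Then $Z(u)>0$, since $0\in W$. Call the pair $(a,b)$ *improving* if
$$Y_u(a)>m_a\quad\text{and}\quad Y_{u-\bar a}(b)+1\le m_b .$$
The first condition ensures that $Y_{u-\bar a}$ is defined. For an improving pair, (3.4) gives
$$Z(u-\bar a+\bar b)\ge Z(u-\bar a)>Z(u),$$
so $y+b-a\notin W$. By Lemma 3.3, the pairs which are not improving have $\alpha\times\beta$-mass at least $1/(2r)$.

This mass can also be bounded above. If $Y_u(a)\le m_a$, then
$$\delta\alpha(a)\le|Y_v(a)-Y_u(a)|+|m_a-np_\tau(a)|.$$
By Lemma 3.1, these $a$ have $\alpha$-mass at most $(rG+1)/\delta$. Fix any other $a$. If $Y_{u-\bar a}(b)+1>m_b$, then
$$\delta\beta(b)\le|np_\tau(b)-m_b|+1+|Y_{u-\bar a}(b)-Y_v(b)|.$$
By Lemma 3.1 again, these $b$ have $\beta$-mass at most $\{1+|A|+(r+1)G\}/\delta$. Comparing the two bounds gives $\delta\le2r(2r+4)G$. Since $r\ge32$,
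$$|Y_v-np|_1\le2\delta+1\le9r^2G=144(d+1)^6G.\qquad\square$$

*Note:* Centerpoints are combined with a fixed point theorem in a similar way by Amenta, Bern, Eppstein and Teng (2000), in work on regression depth.

*Proof of Theorem 1.2:* Let $v=(n,t)$, let $x$ have law $Q_v$, and put $\ell=x/n$ and $\pi=Y_v/n$. Given $x$, the first $k$ coordinates are a sample without replacement from an urn with composition $x$. For an urn of $n$ balls with labels in $A$, sampling $k$ times with and without replacement differ by at most $2|A|k/n$ in the norm $|\cdot|_1$ (Diaconis and Freedman, 1980, Theorem 4). So
$$|(q_{n,t})_k-E\ell^k|_1\le2Gk/n.$$
By Lemma 4.4 and Lemma 3.2,
$$|E\ell^k-\pi^k|_1\le35\cdot600\,dGk/n.$$
With $p$ from Lemma 3.4,
$$|\pi^k-p^k|_1\le k|\pi-p|_1\le144(d+1)^6Gk/n .$$
Add the three bounds, and absorb the polynomial in $d$ into $C^d$. □

*Proof of Corollary 1.1:* Let $p$ and $p'$ be exponential through $\mu$. On $B$, the difference $p-p'$ has the sign of an affine function $f$. Every relation $y$ satisfies $\sum_ay_af(a)=0$. It follows that, for any $M>0$, rounding the coordinates of $M(p-p')$ toward zero gives a reduced vector. Apply Proposition 3.1, divide by $M$, and let $M\to\infty$:
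$$|p-p'|_1\le G\,\|\sigma(p-p')\|_* .$$
By continuity, this also holds for $p'=p_{t/n}$. Take $p$ and $\pi$ as in the previous proof. Since $\sigma(p_{t/n})=\sigma(\pi)$,
$$|p-p_{t/n}|_1\le G|p-\pi|_1\le144(d+1)^6G^2/n.$$
Combine this with Theorem 1.2. □

A general system $q$ need not be generated by a measure. The last lemma of this section shows that a single exponential family accounts for all but a few coordinates.

**Lemma 3.5:** *Let $q$ be consistent and satisfy (1.2), and let $t\in D_n$. There is a $q$-able probability $p$ such that, with $q_{n,t}$-probability one, at most $(d+1)G$ coordinates lie outside the support of $p$.*

*Proof:* Put $\tau=t/n$. By (1.2), $q_{m,m\tau}$ is defined for $m=n,2n,4n,\ldots$. Along a subsequence, its finite-dimensional laws converge to those of a $q$-able process. Under $q_{m,m\tau}$,
$$E\{(X_1-\tau)\cdot(X_2-\tau)\}=-E\{(X_1-\tau)\cdot(X_1-\tau)\}/(m-1)\to0 .$$
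By Lemma 4.1, the limit is a mixture of $q$-able i.i.d. processes. The display shows that almost all of them have mean $\tau$. Let $p$ be the marginal of one of these, and let $B$ be its support.

By Carathéodory's theorem, $(n,t)=\sigma(\xi)$ for some real $\xi\ge0$ supported on at most $d+1$ points of $B$. Put $\eta=\lfloor\xi\rfloor$. Let $x$ be the count vector of a tuple with positive $q_{n,t}$-probability. Choose a relation $y\sqsubseteq x-\eta$ with $|y|_1$ maximal. Then $w=x-\eta-y$ is reduced, and $\|\sigma(w)\|_*\le d+1$. So $|w|_1\le(d+1)G$.

It remains to show that $y$ vanishes off $B$, for then $x=w$ off $B$. Suppose $y\ne0$. Its positive and negative parts satisfy $y^+\le x$ and $y^-\le\eta$, and have a common value $(j,s)$ of $\sigma$. By (1.1), a tuple with counts $y^+$ has positive $q_{j,s}$-probability. Since $y^-$ is supported in $B$, the sum $s$ has positive $p^j$-probability. So $q_{j,s}$ is $p^j$ conditioned on this sum, and is carried by $B^j$. Therefore $y^+$ is supported in $B$ too. □

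*Proof of the upper bound in Theorem 1.1:* Mixtures of $q$-able processes are $q$-able, so it is enough to approximate $P=q_{n,t}$. Take $p$ from Lemma 3.5, with support $B$. It may be assumed that $n\ge2(d+1)G$, since otherwise the asserted bound exceeds 1 for a suitable $C$.

Let $I=\{i:X_i\in B\}$. Then $|I|\ge n/2$. By exchangeability, $I$ contains $\{1,\ldots,k\}$ except with probability at most $(d+1)Gk/n$.

Condition on $I$ and on the coordinates outside $I$. By (1.1), those inside have law $q_{n',t'}$ conditioned to lie in $B^{n'}$, where $n'=|I|$ and $t'$ is their sum. The sum $t'$ is possible under $p^{n'}$, so this law is $p^{n'}$ conditioned on $S_{n'}=t'$.

If $I\supset\{1,\ldots,k\}$, apply Theorem 1.2 with $\mu=p$. It approximates the conditional law of $X_1,\ldots,X_k$, to within $2(CN\sqrt d)^dk/n$, by an i.i.d. law exponential through $p$. That law is $q$-able, since it has the same support as $p$ and the same conditional laws given the sums. For other $I$, use $p$ itself. Average over the conditioning, and enlarge $C$. □

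## 4. Mathematical appendix

The first lemma is given by Diaconis and Freedman (1984, Section 3) for $d=1$. The following proof works for any alphabet in $\mathbb Z^d$.

**Lemma 4.1:** *If $q$ is consistent, every $q$-able process is a mixture of $q$-able i.i.d. processes.*

*Proof:* The process is exchangeable. Let $p$ be its random marginal in de Finetti's representation. Almost surely, $p^m(S_m\in D_m)=1$ for all $m$. For an $m$-tuple $\omega$ with sum $s\in D_m$, put
$$f(p)=p^m(\omega)-q_{m,s}(\omega)\,p^m(S_m=s).$$
Applying (1.1) to the first $2m$ coordinates gives $E\{f(p)p^m(\omega')\}=0$ for every $m$-tuple $\omega'$. Since $f$ is a combination of the $p^m(\omega')$ with bounded coefficients, $E\{f(p)^2\}=0$. There are only countably many $\omega$, so $p$ is almost surely $q$-able. □

The next construction adapts those of Håstad (1994) and Alon and Vũ (1997). Kuhlmann, Oertel and Wengiel (2026) give relations with a better constant for large $d$, when $K$ is polynomially bounded or $d$ is a power of two. The version here covers all $d$ and $K$.

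**Lemma 4.2:** *For integers $d,K\ge1$, there are $b_1,\ldots,b_s\in\{-K,\ldots,K\}^d$, with $s\ge2$, whose linear relations are the multiples of a single vector $w$ of positive integers with greatest common divisor 1, and $\sum_i w_i\ge(K\sqrt d/4)^d$.*

*Proof:* The plan is to write down $d$ equations in $d+1$ unknowns, with integer coefficients in $[-K,K]$. Let $d=m_1+m_2+\cdots$, where the $m_j$ are distinct powers of two in decreasing order. There is one unknown $w_*$, and a block of $m_j$ unknowns for each $j$.

In a block of size $m=2^g$, index the unknowns $w(y)$ by $y\in\{-1,1\}^g$. For $\alpha\subset\{1,\ldots,g\}$, put
$$\chi_\alpha(y)=\prod_{j\in\alpha}y_j,\qquad c(\alpha)=\sum_y\chi_\alpha(y)w(y).$$
The $c(\alpha)$ determine the $w(y)$. For $0\le i<m$, let $\alpha_i$ be the set of positions of the ones in the binary expansion of $i$. For $i\ge1$, the set $\gamma_i=\alpha_i\cap\alpha_{i-1}$ has $|\alpha_i|-1$ elements. Let
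$$E_i=\{y:\ \chi_{\alpha_i}(y)=\chi_{\alpha_{i-1}}(y),\text{ and }y_j=-1\text{ for all }j\in\gamma_i\}.$$
Let $c_-$ be the last $c(\alpha_i)$ of the preceding block, or $w_*$ for the first block. The $m$ equations of the block are
$$c(\alpha_0)=Kc_-,\qquad \sum_y\chi_{\alpha_{i-1}}(y)\{K-1_{E_i}(y)\}w(y)=0\quad(1\le i<m).$$
Their coefficients lie in $[-K,K]$. Now
$$\chi_{\alpha_{i-1}}1_{E_i}=\tfrac12(\chi_{\alpha_i}+\chi_{\alpha_{i-1}})\prod_{j\in\gamma_i}\tfrac12(1-y_j),$$
so equation $i$ reads
$$2^{|\alpha_i|}K\,c(\alpha_{i-1})=\sum_{\beta\subset\gamma_i}(-1)^{|\beta|}\{c(\alpha_i\setminus\beta)+c(\alpha_{i-1}\setminus\beta)\}.$$
On the right, $c(\alpha_i)$ occurs once, and every other term comes earlier in the list. Hence $w_*$ determines all the unknowns, and the solutions form a line.

Take the integer solution with greatest common divisor 1 and $w_*\ge1$. Suppose $c(\alpha_0),\ldots,c(\alpha_{i-1})$ are positive and nondecreasing. Apart from $c(\alpha_i)$, at most $2^{|\alpha_i|-1}$ terms on the right have a plus sign. So
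$$c(\alpha_i)\ge(2K-1)2^{|\alpha_i|-1}c(\alpha_{i-1})\ge K2^{|\alpha_i|-1}c(\alpha_{i-1}),$$
and the induction continues. Since $\sum_i|\alpha_i|=gm/2$,
$$c(\alpha_{m-1})\ge(K\sqrt m/2)^m\,c_- .$$

The tails $m_j+m_{j+1}+\cdots$ at least halve at each step. Comparing the probabilities $m_j/d$ with $2^{-j}$ gives
$$\sum_jm_j\log_2(d/m_j)\le\sum_jjm_j\le2d.$$
So $\prod_jm_j^{m_j}\ge(d/4)^d$, and the last $c$ of the last block is at least $(K\sqrt d/4)^d$. It is also at most the sum of the absolute values of the unknowns.

Finally, keep the columns of the coefficient matrix whose unknowns are nonzero, and change signs to make those unknowns positive. At least two columns are kept, since $w_*\ne0$ and the first block is nonzero. These columns are the $b_i$. □

For Proposition 3.1, an averaged form of Steinitz's rearrangement lemma is needed. Write $|\cdot|_2$ for Euclidean length. The following is a consequence of Theorem 1 of Kulkarni, Reis and Rothvoss (2024). If $u_1,\ldots,u_m\in\mathbb R^d$ have length at most $\lambda>0$, there are random signs $\epsilon_i$ such that each $T_j=\sum_{i\le j}\epsilon_iu_i$ satisfies
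$$E\exp\{(\theta\cdot T_j)^2/(100\lambda^2)\}\le2\quad\text{for all unit vectors }\theta.$$
In particular $E|T_j|_2\le10\lambda\sqrt d$, so some choice of signs has
$$\sum_{j=1}^m|T_j|_2\le10\lambda\sqrt d\,m.\tag{4.1}$$
The passage from signs to orderings is the device of Chobanyan (1994).

**Lemma 4.3:** *If $u_1,\ldots,u_m\in\mathbb R^d$ have sum $0$ and length at most $\lambda$, they can be ordered so that their partial sums $U_j$ satisfy $\sum_j|U_j|_2\le12\lambda\sqrt d\,m$.*

*Proof:* Choose the order which minimizes $F=\sum_j|U_j|_2$, and take signs satisfying (4.1). Form a new order by listing the terms with a plus sign forwards, and then those with a minus sign backwards. The new partial sum ending at $u_j$ is $(U_j+T_j)/2$ if $\epsilon_j=1$, and $u_j-(U_j-T_j)/2$ if $\epsilon_j=-1$. By minimality, $F\le F/2+5\lambda\sqrt d\,m+\lambda m$. □

*Proof of Proposition 3.1:* Put $R=\max(1,\|\sigma(w)\|_*)$. Regard $w^+$ and $w^-$ as disjoint multisets of letters. Their sizes differ by at most $R$. Match as many letters $a_i$ of the first as possible with letters $b_i$ of the second, and put $u_i=a_i-b_i$ for $1\le i\le m$. Then $|w|_1\le2m+R$, so assume $m\ge1$. Each coordinate of $s=\sum_iu_i$ is at most $2RN$ in absolute value.

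Because $w$ is reduced, no nonempty subfamily of the $u_i$ has sum zero. In any order, their $m$ partial sums are therefore distinct integer points. Apply Lemma 4.3 to the vectors $u_i-s/m$, with $\lambda=2N\sqrt d$. In the resulting order, at least $m/2$ partial sums of the $u_i$ lie within $48dN$ of the segment from $0$ to $s$. These are covered by at most $3R$ balls of radius $49dN$, centered at the points $js/\lceil R\rceil$, $0\le j\le\lceil R\rceil$.

The unit cubes around the integer points of one such ball fit inside a ball of radius $50dN$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(207N\sqrt d)^d$ such points. Hence $m\le6R(207N\sqrt d)^d$, and
$$|w|_1\le13R(207N\sqrt d)^d\le RG.\qquad\square$$

*Note:* Kuhlmann, Oertel and Wengiel (2026, Remark 3.5) make the same volume count, starting from a uniform Euclidean Steinitz bound. Only the average bound is used here.

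The last lemma says that the effect of a random marginal on a product law is of second order.

**Lemma 4.4:** *Let $\ell$ be a random probability on a finite set, with mean $\pi$. Put $H=\sum_a(\sqrt{\ell(a)}-\sqrt{\pi(a)})^2$. Then $|E\ell^k-\pi^k|_1\le35k\,EH$.*

*Proof:* Discard the points where $\pi=0$. Put
$$\mathcal R(\ell)=\ell^k-\pi^k-\sum_{i=1}^k\pi^{i-1}\times(\ell-\pi)\times\pi^{k-i}.$$
The sum has expectation zero, so it is enough to show $|\mathcal R(\ell)|_1\le35kH$ for each fixed $\ell$.

Let $s=\sqrt{\ell/\pi}$, so $H=E_\pi(s-1)^2$. Put $\delta=E_\pi(s^2-4)^+\le2H$, and define the probability
$$\ell'=\min(\ell,4\pi)+\delta\pi.$$
Then $|\ell-\ell'|_1\le4H$, and so $|\mathcal R(\ell)-\mathcal R(\ell')|_1\le2k|\ell-\ell'|_1\le8kH$.

The function $f=\ell'/\pi-1$ has $\pi$-mean zero and variance
$$V\le E_\pi\{\min(s^2,4)-1\}^2\le9H.$$
Relative to $\pi^k$, the density of $\mathcal R(\ell')$ is $\prod_i\{1+f(a_i)\}-1-\sum_if(a_i)$. Its second moment is $(1+V)^k-1-kV$, which is at most $(kV)^2$ when $kV\le1$. When $kV>1$, the triangle inequality gives $|\mathcal R(\ell')|_1\le2+\sqrt{kV}\le3kV$. In both cases, $|\mathcal R(\ell')|_1\le27kH$. □
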